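# Secant-Adaptive Regularized Newton Methods: Attracting Cycles and an Exponentially Small Safe Forgetting Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Newton methods AdaDisGrem and AdaN+ replace the Lipschitz constant of the Hessian by a running secant estimate $M_{k+1}=\max\{\gamma M_k,\zeta\hat L_{k+1}\}$ and accept every step. We determine how fast such an estimate may forget. The Hessian secant of AdaDisGrem fails for every choice of parameters, on one fixed strongly convex function of one variable. For the gradient secant of AdaN+, the answer depends on the dimension $d$. With exact derivatives, the supremum of the forgetting rates $1-\gamma$ for which some $\zeta\ge1$ guarantees convergence on all convex functions with a minimizer and a Lipschitz Hessian is $e^{-\Theta(d)}$. If $1-\gamma\ge43(3/4)^{d/2}$, then for every $\zeta\ge1$ the method has an attracting cycle on some smooth strongly convex function. If $1/(1-\gamma)$ and $\zeta$ are at least $192(d+1)4^d$, it converges and reaches gradient norm $\varepsilon$ in $\mathcal O(\varepsilon^{-1/2})$ iterations, with a constant exponential in $d$. Combining the two secants still gives no parameters that work in all dimensions. We also exhibit an attracting six-cycle of AdaN+, with its published constants, in dimension one.

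## 1 Introduction

Consider $N$ agents on a connected network that jointly solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),$$

where each $f_i$ is convex and has an $L_2$-Lipschitz Hessian. The gradient-regularized Newton step [2, 3] is

$$x_{k+1}=x_k-\Big(\nabla^2f(x_k)+\sqrt{M\|\nabla f(x_k)\|}\,I\Big)^{-1}\nabla f(x_k).$$

Hu, Xie, Yuan and Zhang [1] decentralize it by tracking gradients and Hessians. For bounded iterates and a logarithmic gossip schedule, their method DisGrem reaches gradient norm $\varepsilon$ in $\mathcal O(\varepsilon^{-1})$ iterations without line search, provided that $M\ge L_2$.

Since $L_2$ is rarely known, they also propose AdaDisGrem. At each iteration it multiplies the old estimate by a decay factor $\gamma<1$, multiplies a secant ratio by a safety factor $\zeta\ge1$, and keeps the larger number. This variant is the most robust in their experiments, and they offer it as an empirical rule. Mishchenko's heuristic AdaN+ [2] has the same form with a different secant. Neither method ever rejects a step, which is attractive on a network, where rejection requires a collective decision.

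Can the convergence guarantee be extended to these rules? For gradient descent, Malitsky and Mishchenko [8] give a secant rule that accepts every step, lets the stepsize grow geometrically, and converges with dimension-free parameters. We show that the Newton rules behave differently.

Our contributions are the following.

- **Hessian secants and local secants fail.** AdaDisGrem fails in dimension one on an open set of starting points, for all parameters and even if $M_0\ge L_2$. Gradient secants fail too when each agent forms them from its own cost (Theorem 5.1).

- **Cycles in logarithmic dimension.** Suppose the gradient secant is computed from $f$ itself. For every $\gamma<1$ and $\zeta\ge1$, there is an attracting cycle on a smooth strongly convex function in dimension $\mathcal O(\log\frac2{1-\gamma})$. With the larger of the two secants, there is a cycle in dimension $\mathcal O(\log\frac{2\zeta}{1-\gamma})$ (Theorem 5.7). These cycles occur on every network and under every gossip schedule.

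- **A converse.** With exact derivatives of $f$, both of these rules converge once $\zeta$ and $1/(1-\gamma)$ are at least $192(d+1)4^d$. The result assumes a minimizer, but neither bounded iterates nor knowledge of $L_2$ (Theorem 5.9). The safe forgetting rate of the gradient secant is therefore $e^{-\Theta(d)}$ (Corollary 5.10).

- **An explicit counterexample to AdaN+.** With $\gamma=\frac12$ and $\zeta=1$, six integers form an attracting cycle for a suitable strongly convex function (Section 6).

Section 2 discusses related work, Sections 3 and 4 fix the setting, and Section 5 presents the theory. Appendix A contains the main construction and Appendix B the remaining proofs.

## 2 Related work

**Adaptive regularized Newton methods.** Backtracking removes the need to know $L_2$ [2, 4, 5], at the price of testing trial points. The methods in [6, 7] avoid such tests by using nondecreasing safeguards or estimates, together with a correction term in [7]. The rules studied here forget geometrically and use the uncorrected step. We know of no earlier global convergence theorem or counterexample for them. Our examples do not contradict the theorems of [1, 2], which concern fixed $M$ or backtracking.

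**Counterexamples in convex optimization.** Newton's method with line search can fail on convex functions [9, 10]. An attracting cycle of the heavy-ball method appears in [11], and [12] finds cycles of first-order methods by convex interpolation. We borrow the strategy of prescribing finitely many derivatives and then interpolating. Theorem 5.1 adapts the classical two-cycle of Newton's method on a smoothed absolute value.

**Self-contracted curves.** Manselli and Pucci [13] bound the length of convex gradient curves through the mean width of their convex hulls. Extensions to discrete algorithms appear in [14, 15, 16]. To our recollection, upper and lower bounds on this length that are exponential in $d$ are contained in unpublished work of Angel, Bubeck, Merchán Rodríguez and Nazarov. We use such bounds as tools, claim no novelty for them, and prove the versions we need. Our contribution is to show that they govern the stability of adaptive Newton methods.

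## 3 Preliminaries and assumptions

Vector norms are Euclidean and matrix norms are spectral. We use two classes of functions on $\mathbb R^d$.

- $\mathcal F_d$ consists of the convex $C^2$ functions that have a minimizer and a Lipschitz Hessian. The Lipschitz constant is denoted by $L_2$.
- $\mathcal S_d\subset\mathcal F_d$ consists of the strongly convex $C^\infty$ functions with Lipschitz gradient and Lipschitz Hessian.

The convergence theorem covers $\mathcal F_d$. All counterexamples lie in $\mathcal S_d$ and have bounded trajectories, so they meet the requirements of Assumptions 3.1 and 5.1 in [1].

We use Brouwer's fixed-point theorem and the Rogers–Shephard inequality [17]: every compact convex set $U\subset\mathbb R^d$ satisfies

$$\operatorname{vol}(U-U)\le\binom{2d}{d}\operatorname{vol}(U)\le4^d\operatorname{vol}(U).\tag{3.1}$$

## 4 The secant-adaptive iteration

### 4.1 Three rules

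Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Fix $\gamma\in(0,1)$ and $\zeta\ge1$. Starting from $x_0$ and $M_0>0$, the iteration is

$$\begin{gathered}\lambda_k=\sqrt{M_k\|g_k\|},\qquad s_k=-(H_k+\lambda_kI)^{-1}g_k,\\ x_{k+1}=x_k+s_k,\qquad M_{k+1}=\max\{\gamma M_k,\ \zeta\hat L_{k+1}\}.\end{gathered}\tag{4.1}$$

It stops if $g_k=0$. The Taylor residual of a step is

$$E_k:=g_{k+1}-g_k-H_ks_k=g_{k+1}+\lambda_ks_k.\tag{4.2}$$

The Hessian secant and the gradient secant are

$$L^H_{k+1}=\frac{\|H_{k+1}-H_k\|}{\|s_k\|},\qquad L^g_{k+1}=\frac{\|E_k\|}{\|s_k\|^2}.$$

Both are at most $L_2$. We consider three choices of $\hat L$.

| Rule | $\hat L$ | Origin |
|---|---|---|
| (H) | $\min\{L^H,\eta_cM_0\}$, with $\eta_c\in(0,\infty]$ | AdaDisGrem [1, Section 4.4] |
| (G) | $L^g$ | AdaN+ [2], where $\gamma=\frac12$ and $\zeta=1$ |
| (GH) | $\max\{L^g,L^H\}$ | both secants together |

A *cycle* is a periodic sequence of states $(x_k,M_k)$ with $g_k\ne0$. It is *attracting* if every orbit that starts close enough to one of these states stays close to the cycle and converges to it.

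### 4.2 The network version

In DisGrem, each agent stores a point and two trackers, initialized at its own gradient and Hessian. An iteration has three parts.

1. The agents mix all three quantities with a power of a doubly stochastic matrix $W$.
2. Each agent takes the step in (4.1) with its mixed trackers, after shifting the Hessian tracker by a multiple of $I$ if it has a negative eigenvalue. The resulting points are mixed.
3. Each agent adds the increments of its own gradient and Hessian to its trackers, which are mixed again.

In the adaptive version, agent $i$ has its own $M_{i,k}$ and computes its secants from $f_i$.

**Lemma 4.1.** *Suppose all agents start from the same $(x_0,M_0)$.*

*(i) If $f_1=\dots=f_N=f$, every agent follows (4.1), for every $W$ and all mixing depths.*

*(ii) If $W=\frac1N\mathbf1\mathbf1^\top$, the agents share each iterate $x_k$. The displacement $x_{k+1}-x_k$ is the mean of the $N$ steps (4.1) for $f$ with the values $M_{i,k}$.*

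*Proof.* Mixing preserves averages and the tracker increments telescope. So while the agents share $x_k$, the tracker averages are $\nabla f(x_k)$ and $\nabla^2f(x_k)\succeq0$. Each mixed quantity equals its average, by symmetry in (i) and by the choice of $W$ in (ii). The shift therefore vanishes, and both claims follow by induction. ∎

By part (i), a counterexample for (4.1) is a counterexample on every network.

## 5 Convergence analysis

We first dispose of Hessian secants and local secants (§5.1). For the remaining rules, we show how finite data yield an attracting cycle (§5.2), and then obtain such data from a long self-contracted path (§5.3). An upper bound on the length of self-contracted sequences gives the converse (§5.4).

### 5.1 Hessian secants and local secants

**Theorem 5.1.** *There is an $f\in\mathcal S_1$ with the following property. For all $\gamma,\zeta,\eta_c,M_0$, there is a nonempty open set of starting points from which the iterates are bounded and satisfy $|f'(x_k)|>3$ for all $k$, in each of these settings:*

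*(i) iteration (4.1) with rule (H);*

*(ii) $N\ge5$ agents with $W=\frac1N\mathbf1\mathbf1^\top$ and suitable $f_i\in\mathcal S_1$ of mean $f$, each applying (H), (G) or (GH) to its own cost.*

From now on, we consider (G) and (GH) applied to $f$ itself.

### 5.2 From finite data to attracting cycles

**Lemma 5.2.** *Let finitely many distinct points $x_k$, numbers $\varphi_k$ and vectors $g_k$ satisfy*

$$\varphi_l>\varphi_k+\langle g_k,x_l-x_k\rangle\qquad(l\ne k).\tag{5.1}$$

*For any matrices $H_k\succ0$ and symmetric third-order tensors $T_k$, some $f\in\mathcal S_d$ has $\nabla f(x_k)=g_k$, $\nabla^2f(x_k)=H_k$ and $\nabla^3f(x_k)=T_k$ for all $k$.*

A cycle does not depend on the third derivatives at its points, so we can use them to stabilize it. Call step $k$ *decaying* if $\gamma M_k>\zeta\hat L_{k+1}$ and *resetting* if $\gamma M_k<\zeta\hat L_{k+1}$.

**Lemma 5.3.** *Let rule (G) have a cycle on $f\in\mathcal S_d$. Suppose the cycle contains consecutive steps, starting at distinct points, that consist of two decaying steps, one or more resetting steps, and one decaying step. Suppose also that, for the last of these resetting steps $k$, the function*

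$$y\mapsto\frac{\|\nabla f(y)+\lambda_k(y-x_k)\|}{\|y-x_k\|^2}\tag{5.2}$$

*has nonzero gradient at $x_{k+1}$. Then the same cycle is attracting for some function in $\mathcal S_d$ with the same gradients and Hessians at its points.*

### 5.3 Cycles in logarithmic dimension

The mechanism is as follows. On a straight run with almost constant gradient, $M_k$ decays and the steps grow geometrically. The last step is then a fraction of order $1-\gamma$ of the whole run. The Hessian at the last point can deflect that step sideways, and the gradient secant reacts only afterwards. The sideways drift is thus proportional to the *length* of the path, which can be exponentially larger than the distance between its endpoints. One more run undoes the drift, and its own deflected step returns the method to its starting point.

To make this precise, let $0<\beta\le1$. A *$\beta$-circuit* consists of $m\ge2$ segments $[a_j,b_j]$ and orthonormal pairs $(u_j,w_j)$ such that

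$$b_j=a_j+\ell_ju_j,\qquad a_{j+1}=b_j+\omega_j(u_j+w_j),\qquad0<\omega_j\le\beta\ell_j,\tag{5.3}$$

where $a_{m+1}=a_1$, and

$$\langle u_i,x-b_i\rangle>0\qquad\text{for }x\in[a_j,b_j],\ 1\le i<j\le m.\tag{5.4}$$

A polygonal path with vertices $p_1,p_2,\dots$ is *self-contracted* if $\langle p_{j+1}-p_j,x-p_{j+1}\rangle\ge0$ for every $j$ and every point $x$ of the path after $p_{j+1}$.

**Lemma 5.4.** *For each $n\ge0$, there is a self-contracted polygonal path from $0$ to $e_1$ in $\mathbb R^{n+1}$ of length at least $(4/3)^n$.*

**Lemma 5.5.** *If $\frac83(3/4)^{d/2}\le\beta\le1$, then $\mathbb R^d$ contains a $\beta$-circuit.*

**Proposition 5.6.** *Let $\beta=(1-\gamma)/16$ for rule (G) and $\beta=(1-\gamma)/(108\zeta)$ for rule (GH). If $\mathbb R^d$ contains a $\beta$-circuit, the rule has a cycle on some $f\in\mathcal S_d$. For (G), the cycle can be made attracting.*

**Theorem 5.7.** *Let $\gamma\in(0,1)$, $\zeta\ge1$ and $M_0>0$.*

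*(i) If $1-\gamma\ge43(3/4)^{d/2}$, rule (G) has an attracting cycle on some $f\in\mathcal S_d$.*

*(ii) If $(1-\gamma)/\zeta\ge288(3/4)^{d/2}$, rule (GH) has a cycle on some $f\in\mathcal S_d$.*

*In both cases the cycle can be chosen to contain a state $(x_0,M_0)$.*

*Proof.* Combine Lemma 5.5 and Proposition 5.6. Multiplying $f$ and all $M_k$ by one positive constant leaves the points $x_k$ unchanged, which gives the last claim. ∎

The same rescaling shows that a fixed positive lower bound on $M_k$ does not remove the cycles.

### 5.4 Convergence under slow forgetting

Set

$$\Lambda_d:=3(d+1)4^d.$$

A *proximal map* of $f$ is a map $(I+\tau\nabla f)^{-1}$ with $\tau\ge0$. In particular, the identity is one.

**Lemma 5.8.** *Let $f\in\mathcal F_d$ have a minimizer $x_\star$, and let $P_0,\dots,P_{n-1}$ be proximal maps of $f$. For arbitrary points $x_0,\dots,x_n$,*

$$\sum_{k<n}\|x_k-P_kx_k\|\le\Lambda_d\Big(\|x_0-x_\star\|+\sum_{k<n}\|x_{k+1}-P_kx_k\|\Big).$$

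**Theorem 5.9.** *Let $f\in\mathcal F_d$ have a minimizer $x_\star$, and run (4.1) with rule (G) or (GH), where*

$$1-\gamma\le\frac1{9\Lambda_d},\qquad\zeta\ge64\Lambda_d.$$

*Put $R=\|x_0-x_\star\|+2\sqrt{\|g_0\|/M_0}$. Then*

$$\sum_k\|s_k\|\le3\Lambda_dR,\qquad\sum_k\sqrt{\|g_k\|/M_k}\le7\Lambda_dR.\tag{5.5}$$

*The iterates converge to a minimizer or stop at one, and for every $n\ge1$,*

$$\min_{k<n}\|g_k\|\le\frac{49\Lambda_d^2R^2\max\{M_0,\zeta L_2\}}{n^2}.$$

### 5.5 The safe forgetting rate

Call $(\gamma,\zeta)$ *safe in dimension $d$* for a rule if $\inf_k\|g_k\|=0$ for every $f\in\mathcal F_d$, $x_0$ and $M_0$. Theorems 5.1, 5.7 and 5.9 give the following.

**Corollary 5.10.** *For rule (G),*

$$\frac1{27(d+1)4^d}\ \le\ \sup\{1-\gamma:(\gamma,\zeta)\text{ is safe in dimension }d\}\ \le\ 43\Big(\frac34\Big)^{d/2}.$$

*For rule (GH), the supremum of $(1-\gamma)/\zeta$ over safe pairs lies between $1/(576\Lambda_d^2)$ and $288(3/4)^{d/2}$. Both suprema are $e^{-\Theta(d)}$ as $d\to\infty$. For rule (H), no pair is safe in dimension one.*

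**Remark 5.11 (Scope).** The functions in Theorem 5.7 depend on $\gamma$ and $\zeta$, and we do not control their condition numbers. The theorem excludes a general guarantee and is compatible with the good benchmark results in [1]. Theorem 5.9 uses exact derivatives of $f$. On a network, it applies when averaging is exact and the secants are formed from the averaged trackers.

## 6 An explicit cycle for AdaN+

Theorem 5.7 covers arbitrarily large safety factors. For the published constants of AdaN+, one dimension is enough.

**Proposition 6.1.** *For $\gamma=\frac12$ and $\zeta=1$, rule (G) has the attracting cycle*

$$-47\to-26\to-2\to47\to26\to2\to-47$$

*on some $f\in\mathcal S_1$.*

*Proof.* Prescribe the following data, and extend them by $g(-x)=-g(x)$ and $H(-x)=H(x)$.

| $x_k$ | $g_k$ | $H_k$ | $M_k$ | $\lambda_k$ | $s_k$ | $L^g_{k+1}$ | $M_{k+1}$ |
|---|---|---|---|---|---|---|---|
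| $-47$ | $-7056$ | $168$ | $4$ | $168$ | $21$ | $704/441$ | $2$ |
| $-26$ | $-4232$ | $253/3$ | $2$ | $92$ | $24$ | $496/576$ | $1$ |
| $-2$ | $-2704$ | $156/49$ | $1$ | $52$ | $49$ | $9604/2401$ | $4$ |

Each row satisfies (4.1), and the other three steps follow by symmetry. The six gradients increase strictly with $x$. Integrating their piecewise linear interpolant gives values that satisfy (5.1), so Lemma 5.2 provides $f$.

The first four steps are decaying, decaying, resetting and decaying. At the resetting step, the derivative of (5.2) is

$$\frac{168+52}{49^2}-\frac{2\cdot9604}{49^3}=-\frac{172}{2401}\ne0.$$

Hence Lemma 5.3 applies. ∎

AdaN+ initializes its estimate with the gradient secant of two given points. The pair $(-2,47)$ produces the state $(47,4)$, so AdaN+ fails for every input in a neighborhood of that pair.

## 7 Conclusion and future directions

The guarantee for DisGrem cannot be extended to AdaDisGrem, whatever its parameters. Using the gradient secant of the global objective restores convergence under exact averaging, but only when the estimate forgets at a rate exponentially small in the dimension.

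We have not determined the base of this exponential. It also remains open whether rule (GH) admits a dimension-free $\gamma$ when $\zeta$ grows with $d$, and whether Theorem 5.9 extends to inexact gossip.

## Appendix A. Realizing a circuit: proof of Proposition 5.6

We prescribe the points and gradients first. A fixed-point argument then supplies the values $M_k$ and the Hessians.

**Step 1: constants.** Choose $\eta\in(0,\frac13]$ so small that $\alpha:=1/(1+2\eta)$ satisfies

$$\alpha\ge\sqrt\gamma,\qquad3\zeta\eta/\alpha<\gamma(1-\eta)^2.\tag{A.1}$$

Put $q=\sqrt{\alpha/\gamma}>1$. Then

$$1-1/q\ge1-\gamma^{1/4}>(1-\gamma)/4.\tag{A.2}$$

Let $K=16\zeta$. Let $\kappa=\sqrt\zeta$ for (G) and $\kappa=4\zeta$ for (GH). Let $2\chi>0$ be the minimum of the inner products in (5.4), let $D$ be the diameter of the union of the segments, and set

$$\sigma=\frac{\chi}{2K(\chi+2D)}<1.$$

None of these constants depends on the integer $n\ge2$, which will be taken large. Finally, let

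$$C_1=1,\qquad c_j=\alpha^nC_j,\qquad C_{j+1}=\sigma c_j\quad(j<m).$$

**Step 2: data on one segment.** We drop the index $j$. Define $r>0$ by

$$\kappa r+\alpha r\,\frac{q^n-1}{q-1}=\ell,$$

and put $t=\kappa r$. Note that $t\to0$ as $n\to\infty$. The orbit will visit

$$a,\qquad z_0=a+tu,\qquad z_{i+1}=z_i+\alpha rq^iu\quad(0\le i<n).$$

It will then jump from $z_n=b$ to the start of the next segment.

Write $\lambda^{(i)}=(\alpha\gamma)^{i/2}C/r$ and $M^{(i)}=\gamma^iC/r^2$, so that

$$\lambda^{(i)}rq^i=\alpha^iC,\qquad\lambda^{(i)}/(rq^i)=M^{(i)}.\tag{A.3}$$

Let $Q$ act as $\begin{pmatrix}2&-1\\-1&1\end{pmatrix}$ in the basis $(u,w)$ and as the identity on the orthogonal complement. Then $Q(u+w)=u$ and $\frac13I\prec Q\prec3I$.

To each point we assign a gradient $g$, a matrix $A$ and an interval for $M$. The last column gives the corresponding range of $\lambda=\sqrt{M\|g\|}$.

| Point | $g$ | $A$ | Interval for $M$ | Range of $\lambda$ |
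|---|---|---|---|---|
| $a$ | $-KCu$ | $(KC/t)I$ | $[0,\ \eta^2C/(Kt^2)]$ | $[0,\ \eta C/t]$ |
| $z_i$, $i<n$ | $-\alpha^iCu$ | $(\lambda^{(i)}/\alpha)I$ | $[(1-\eta)^2,(1+\eta)^2]\,M^{(i)}$ | $[1-\eta,1+\eta]\,\lambda^{(i)}$ |
| $b$ | $-cu$ | $(c/\omega)Q$ | $[0,\ c/(9\omega^2)]$ | $[0,\ c/(3\omega)]$ |

At every point, the intended step $s$ satisfies $As=-g$. Given $M$ in its interval, define

$$H:=A-\lambda I.$$

Then $H\succ0$, and (4.1) takes exactly the intended step. At $z_i$ with $i<n$, we have $H=h_iI$ with $\eta\lambda^{(i)}\le h_i\le3\eta\lambda^{(i)}$.

**Step 3: the update respects the intervals.** Choose a value of $M$ in the interval of every point. This determines all Hessians and secants. We claim that, for large $n$, the value $\max\{\gamma M,\zeta\hat L\}$ produced by each step lies in the interval of the next point. We compute $L^g$ from (4.2).

*(a) The step from $a$ to $z_0$.* Here

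$$L^g=(C-\lambda t)/t^2\in[1-\eta,1]\,C/t^2.$$

Under (GH), we have $h_0\le3\eta C/r=12\zeta\eta C/t$ and $1+12\zeta\le K$. Hence

$$L^H=(KC/t-\lambda-h_0)/t\in[1-\eta,1]\,KC/t^2,$$

which exceeds $L^g$. By the choice of $\kappa$, both rules give $\zeta\hat L\in[1-\eta,1]M^{(0)}$. Also $\gamma M\le\eta^2M^{(0)}<(1-\eta)M^{(0)}$. So the step is resetting and its value lies in the interval of $z_0$.

*(b) The step from $z_i$ to $z_{i+1}$, for $i\le n-2$.* By (A.3), the residual is $(\lambda-\lambda^{(i)})s$. Both Hessians lie between $0$ and $3\eta\lambda^{(i)}I$. Therefore

$$L^g\le\eta M^{(i)}/\alpha,\qquad L^H\le3\eta M^{(i)}/\alpha.$$

By (A.1) the step is decaying, and $\gamma M$ lies in the interval of $z_{i+1}$.

*(c) The step from $z_{n-1}$ to $b$.* Its length $\|s\|=\alpha rq^{n-1}$ tends to $(1-1/q)\ell$. By (A.2) and (5.3), for large $n$ it is at least $(1-\gamma)\omega/(4\beta)$. This bound equals $4\omega$ for (G) and $27\zeta\omega$ for (GH). In both cases,

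$$\gamma M\le\frac{(1+\eta)^2c}{(rq^n)^2}\le\frac{16c}{9\|s\|^2}\le\frac c{9\omega^2}.$$

As in (b), $\zeta L^g<\gamma M$. This settles (G), for which the step is decaying.

For (GH), the norm of a difference of positive semidefinite matrices is at most the larger of their norms. As in (b), $\zeta h_{n-1}/\|s\|<\gamma M$. Moreover,

$$\frac{\zeta\|H(b)\|}{\|s\|}\le\frac{3\zeta c}{\omega\|s\|}\le\frac c{9\omega^2}.$$

So the value again lies in the interval of $b$.

*(d) The jump from $b$ to the next starting point $a'$.* Primes refer to the next segment. We have $c\le C'/\sigma$, also for the jump from $b_m$ to $a_1$. Furthermore,

$$\gamma M\le\frac c{9\omega^2},\qquad L^g\le\frac{KC'+c}{\omega^2},\qquad L^H\le\frac{KC'/t'+3c/\omega}{\omega}.$$

The new value is thus at most $BC'(1+1/t')$, with $B$ independent of $n$. Since $t'\to0$, this is at most $\eta^2C'/(Kt'^2)$ for large $n$. The claim is proved, and we fix such an $n$.

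**Step 4: closing the orbit.** Number all points cyclically. By Step 3, replacing every $M_{k+1}$ simultaneously by $\max\{\gamma M_k,\zeta\hat L_{k+1}\}$ maps the product of the intervals continuously into itself. Brouwer's theorem gives a fixed point. Its entries are positive, because those at the points $z_0$ are positive and $M_{k+1}\ge\gamma M_k$. With the corresponding Hessians, the data satisfy (4.1) at every step.

**Step 5: convex interpolation.** On segment $j$, the gradients are multiples of $u_j$, and the slopes $\langle g,u_j\rangle$ increase strictly from $-KC_j$ to $-c_j$. Integrate their piecewise linear interpolant, with the normalization $\varphi(b_j)=c_j\chi$. This gives (5.1) within the segment, and

$$c_j\chi\le\varphi\le KC_j(\chi+D)\qquad\text{on segment }j.$$

Now let $x$ and $y$ be data points on segments $i$ and $j$, with $i<j$. They are distinct by (5.4). Since $\langle u_i,y-b_i\rangle\ge2\chi$,

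$$\varphi(x)+\langle g(x),y-x\rangle\le\varphi(b_i)+\langle g(x),y-b_i\rangle\le c_i\chi-2c_i\chi<\varphi(y).$$

Since $C_j\le\sigma c_i$,

$$\varphi(y)+\langle g(y),x-y\rangle\le KC_j(\chi+2D)\le c_i\chi/2<\varphi(x).$$

Thus (5.1) holds for all pairs. Lemma 5.2 gives an $f\in\mathcal S_d$ on which the data form a cycle.

**Step 6: attraction for rule (G).** Consider the five steps

$$z_{n-2}\to z_{n-1}\to b_m\to a_1\to z_0\to z_1,$$

which pass from the last segment to the first. By Step 3, the first two and the last are decaying, and the fourth is resetting. For the third, $c_m\le C_1$ gives

$$\|E\|\ge KC_1-\sqrt2\lambda\omega_m\ge15c_m.$$

Hence $L^g\ge15c_m/(2\omega_m^2)>M$, and this step is resetting too.

In the fourth step, the residual is a negative multiple of $u_1$. As $y$ moves from $z_0$ in direction $u_1$, the numerator of (5.2) has derivative $-(h_0+\lambda)<0$, while the denominator increases. So (5.2) has nonzero gradient, and Lemma 5.3 applies. ∎

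## Appendix B. Proofs

### Proof of Theorem 5.1

Let $\psi$ be the convolution of $|\cdot|$ with an even smooth probability density supported in $[-1,1]$. Set $f(x)=x^2/2+2\psi(x)$, so that $f\in\mathcal S_1$. For $|x|>1$, we have $f'(x)=x+2\operatorname{sgn}x$ and $f''(x)=1$. A step from such a point leads to

$$x_+=(1-t)x-2t\operatorname{sgn}x,\qquad t=\frac1{1+\lambda}.\tag{B.1}$$

In setting (ii), take $f_1=x^2/2+2N\psi$ and $f_i=x^2/2$ for $i\ge2$. By Lemma 4.1, (B.1) then holds with $t$ equal to the mean of the agents' values $t_i\in(0,1)$.

Choose $n\ge1$ with $\gamma^nM_0\le1/900$. While all iterates exceed $1$, every secant vanishes in both settings, and $y_k=x_k+2$ obeys

$$y_{k+1}=\frac{\lambda_k}{1+\lambda_k}\,y_k,\qquad\lambda_k=\sqrt{\gamma^kM_0y_k}.$$

Consider this recursion for all $y_0>0$. It is decreasing in $k$, and $y_n$ is a continuous function of $y_0$ that tends to infinity with $y_0$. Hence the set of $y_0$ for which $y_n\in(3,4)$ is open and nonempty. From these starting points, $x_0,\dots,x_n$ all exceed $1$, and $x_n\in(1,2)$.

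For $t\in[\frac34,1)$, the map (B.1) sends $(1,2)$ into $(-2,-1)$, and $(-2,-1)$ into $(1,2)$. On these intervals $|f'|<4$, so any $M\le1/900$ gives $1/(1+\lambda)\ge15/16$.

In setting (i), the Hessian secant remains zero on these intervals, so $t\ge15/16$. In setting (ii), all secants of agents $2,\dots,N$ vanish, so $t\ge\frac45\cdot\frac{15}{16}=\frac34$. By induction, $1<|x_k|<2$ for all $k\ge n$. Thus $|f'(x_k)|>3$ for every $k$. ∎

### Proof of Lemma 5.2

For $0<\mu<\min_k\lambda_{\min}(H_k)$ and $y=x-x_k$, define

$$p_k(x)=\varphi_k+\langle g_k,y\rangle+\frac\mu2\|y\|^2+\sqrt{\mu^4+\mu^2y^\top(H_k-\mu I)y}-\mu^2.$$

At $x_k$, this function has value $\varphi_k$, gradient $g_k$ and Hessian $H_k$. The function $\tilde p_k=p_k-\frac\mu2\|x\|^2$ is convex and has bounded derivatives of every positive order. As $\mu\to0$, $p_k$ tends pointwise to $\varphi_k+\langle g_k,y\rangle$. By (5.1), we can therefore fix $\mu,\nu>0$ such that $p_l(x_l)>p_k(x_l)+2\nu$ whenever $k\ne l$.

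Let $\Psi$ be the convolution of $v\mapsto\max_kv_k$ with an even smooth probability density supported in $\{\|v\|_\infty\le\nu\}$. It is convex and coordinatewise nondecreasing, and it has bounded derivatives of every positive order. It equals $v_l$ when $v_l$ exceeds all other coordinates by more than $2\nu$. Consequently

$$f_0=\frac\mu2\|x\|^2+\Psi\big((\tilde p_k)_k\big)$$

belongs to $\mathcal S_d$ and coincides with $p_k$ near $x_k$.

To prescribe the third derivatives, add the terms

$$\tfrac16\big(T_k-\nabla^3f_0(x_k)\big)[x-x_k]^3\;\vartheta\big((x-x_k)/\epsilon\big),$$

where $\vartheta$ is smooth, compactly supported and equal to $1$ near $0$. For small $\epsilon$, these terms have disjoint supports and Hessians of norm $\mathcal O(\epsilon)$. Strong convexity is therefore preserved. ∎

### Proof of Lemma 5.3

Near the cycle, the map $(x,M)\mapsto(x_+,M_+)$ is locally Lipschitz. It is differentiable at decaying and resetting steps. Write its derivative at such a step $k$ as $(\xi,\mu)\mapsto(\xi_+,\mu_+)$, and put $A_k=H_k+\lambda_kI$. Differentiating the Newton equation gives

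$$A_k\xi_+=S_k\xi-\frac{\lambda_k}2\Big(\frac\mu{M_k}+\frac{\langle g_k,H_k\xi\rangle}{\|g_k\|^2}\Big)s_k,\qquad S_k:=\lambda_kI-\nabla^3f(x_k)[s_k].\tag{B.2}$$

At a decaying step, $\mu_+=\gamma\mu$. At a resetting step, $\mu_+$ equals $\zeta\langle v,\xi_+\rangle$ plus a linear form in $(\xi,\mu)$, where $v$ is the gradient of (5.2). Neither $v$ nor that form involves third derivatives.

Since $s_k\ne0$, every symmetric matrix equals $T[s_k]$ for some symmetric tensor $T$. Strong convexity gives (5.1) at the points of the cycle. By Lemma 5.2, we may therefore choose the symmetric matrices $S_k$ freely and independently. In particular, for one given vector $(\xi,\mu)$ with $\xi\ne0$, we can make $\xi_+$ any vector we like. We make the following choices.

1. At the first decaying step, take $S_k=0$. The range of the derivative lies in the span of $(p,0)$ and $(0,1)$, where $p=A_k^{-1}s_k\ne0$.
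2. At the second decaying step, send $(p,0)$ to $(0,0)$. By (B.2), the image of $(0,1)$ has nonzero first component. Only this one vector remains to be followed.
3. At each resetting step except the last, keep its first component nonzero.
4. At the last resetting step, choose $\xi_+$ so that $\mu_+=0$. This is possible because $v\ne0$.
5. At the final decaying step, send the resulting vector $(\xi,0)$ to $(0,0)$. If $\xi=0$, this is automatic.

The composition of these steps has zero derivative, and the remaining steps are locally Lipschitz. One full period therefore maps a perturbation of size $\epsilon$ to one of size $o(\epsilon)$. Hence the cycle is attracting. ∎

### Proof of Lemma 5.4

For $n=0$, take the segment $[0,e_1]$. Given a path, let $h$ be one sixth of its shortest side length, and add a coordinate. Over the first five sixths of each side, let the new coordinate follow a sawtooth with slopes $\pm1$ and values in $[0,h]$, beginning and ending at $0$. Keep it equal to $0$ over the last sixth. This multiplies the length by $(5\sqrt2+1)/6>4/3$.

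The flat sides inherit the defining inequality from the old path. Consider a sloped side with direction $(u,\pm1)$, where $\|u\|=1$, and endpoint $(y,z)$. For a later point $(y',z')$, it suffices to show that

$$\langle u,y'-y\rangle\ge|z'-z|.$$

If that point lies over the same old side, this holds because the new coordinate is $1$-Lipschitz. Otherwise, the flat last sixth and the old inequality give $\langle u,y'-y\rangle\ge h\ge|z'-z|$. ∎

### Proof of Lemma 5.5

The hypothesis gives $(4/3)^{d-2}\ge4/\beta^2$. By Lemma 5.4, there is a self-contracted path $p_1=0,\dots,p_m=e_1$ in $\mathbb R^{d-1}\times\{0\}$ of length at least $4/\beta^2$. For $j<m$, let $u_j$ be the unit direction of its $j$th side, and set

$$w_j=e_d,\qquad\omega_j=\frac\beta2\|p_{j+1}-p_j\|,\qquad\ell_j=\|p_{j+1}-p_j\|-\omega_j.$$

Then $\omega_j\le\beta\ell_j$. Starting from $a_1=0$, the relations (5.3) give

$$a_j=p_j+(\omega_1+\dots+\omega_{j-1})e_d.$$

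In particular, $a_m=e_1+Ze_d$ with $Z\ge2/\beta$. For the last segment, take

$$u_m=-e_d,\qquad w_m=-e_1,\qquad\ell_m=Z-1\ge1/\beta,\qquad\omega_m=1.$$

Then $b_m=e_1+e_d$ and $a_{m+1}=0$, so the circuit closes.

If $i<j$ and $x\in[a_j,b_j]$, the projection of $x$ onto $\mathbb R^{d-1}$ lies on the path at or after $p_{i+1}$. Since $u_i\perp e_d$, we obtain $\langle u_i,x-b_i\rangle\ge\omega_i>0$. ∎

### Proof of Lemma 5.8

We apply the mean-width argument of [13] to the error-free continuation of each point. Let $\mathbb B$ be the closed unit ball, and define

$$O_k(x)=\{x,\ P_kx,\ P_{k+1}P_kx,\ \dots,\ P_{n-1}\cdots P_kx\},\qquad O_n(x)=\{x\},$$

$$V_k(x)=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\max_{z\in O_k(x)}\langle\xi,z\rangle\,d\xi.$$

Proximal maps are nonexpansive and fix $x_\star$. Hence $V_k$ is $1$-Lipschitz, $V_0(x_0)\le\|x_0-x_\star\|$, and $V_n=0$. The lemma follows by telescoping once we prove

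$$V_k(x)-V_{k+1}(y)\ge\|y-x\|/\Lambda_d\qquad\text{for }y=P_kx.\tag{B.3}$$

This is clear if $y=x$, so assume $y\ne x$.

The values of $f$ do not increase along an orbit. If $p,p_+$ are consecutive orbit points and $z$ is $p_+$ or a later point, convexity gives

$$\langle p_+-p,z-p_+\rangle=-\tau\langle\nabla f(p_+),z-p_+\rangle\ge0.\tag{B.4}$$

In particular, $\|z-p_+\|\le\|z-p\|$. Now let $z,z'\in O_{k+1}(y)$, with $z'$ the later point. Iterating the last inequality gives $\|z'-z\|\le\|z'-y\|$, and hence $\langle z-y,z'-y\rangle\ge0$. Together with (B.4) for $p=x$, this shows that the vectors in

$$S=\{y-x\}\cup\{z-y:z\in O_{k+1}(y)\}$$

have pairwise nonnegative inner products.

Let $U=\{\nu\in\mathbb B:\langle\nu,s\rangle\ge0\text{ for all }s\in S\}$. Every $\xi\in\mathbb B$ is the orthogonal sum of its projections onto the convex cone generated by $S$ and onto the polar cone. The first projection lies in $U$ and the second in $-U$. So $\mathbb B\subset U-U$, and (3.1) gives $\operatorname{vol}U\ge4^{-d}\operatorname{vol}\mathbb B$.

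The integrand of $V_k(x)-V_{k+1}(y)$ is nonnegative. At $\xi=-\nu$ with $\nu\in U$, it equals $\langle\nu,y-x\rangle$. The unit vector $v=(y-x)/\|y-x\|$ belongs to $U$, so $U$ contains the set

$$\tfrac1{d+1}v+\tfrac d{d+1}U.$$

This set has volume at least $\frac13\operatorname{vol}U$, and $\langle\nu,v\rangle\ge1/(d+1)$ on it. This proves (B.3). ∎

### Proof of Theorem 5.9

Put $r_k=\sqrt{\|g_k\|/M_k}$. Then $\lambda_k=M_kr_k$ and $\|s_k\|\le r_k$. With $\theta=1/(8\Lambda_d)$, the hypotheses give $1/\gamma\le1+\theta$ and $\zeta\theta\ge8$. Call step $k$ *accurate* if $\|E_k\|\le\theta\lambda_k\|s_k\|$. Among the first $n$ steps, let $X$ be the total length of the accurate steps and $Y$ the total length of the others.

**Step 1: the inaccurate steps are short in total.** At an accurate step, (4.2) gives $\|g_{k+1}\|\le(1+\theta)\lambda_k\|s_k\|$. Since $M_{k+1}\ge\gamma M_k$,

$$r_{k+1}\le(1+\theta)\sqrt{r_k\|s_k\|}\le r_k+\theta\|s_k\|.\tag{B.5}$$

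The second inequality is equivalent to $\big(\sqrt{r_k}-\sqrt{\|s_k\|}\big)\big(\sqrt{r_k}-\theta\sqrt{\|s_k\|}\big)\ge0$.

At an inaccurate step, $\|g_{k+1}\|\le2\|E_k\|/\theta$ and $M_{k+1}\ge\zeta\|E_k\|/\|s_k\|^2$. Therefore

$$r_{k+1}\le\tfrac12\|s_k\|\le r_k-\tfrac12\|s_k\|.\tag{B.6}$$

Summing (B.5) and (B.6) yields

$$Y\le2r_0+2\theta X.\tag{B.7}$$

**Step 2: the accurate steps are nearly proximal.** At an accurate step, let $P_k=(I+\nabla f/\lambda_k)^{-1}$. By (4.2), $x_{k+1}=P_k(x_k+E_k/\lambda_k)$. Hence

$$\|x_{k+1}-P_kx_k\|\le\theta\|s_k\|,\qquad\|x_k-P_kx_k\|\ge(1-\theta)\|s_k\|.$$

At the other steps, let $P_k$ be the identity. Lemma 5.8 and (B.7) give

$$(1-\theta)X\le\Lambda_d\big(\|x_0-x_\star\|+\theta X+Y\big)\le\Lambda_dR+\tfrac38X.$$

Thus $X\le2\Lambda_dR$, and (B.7) gives $X+Y\le3\Lambda_dR$. As $n$ is arbitrary, this proves the first bound in (5.5).

**Step 3: the rate.** The first inequalities in (B.5) and (B.6) both imply $r_{k+1}\le r_k/2+\|s_k\|$, because $(1+\theta)^2\le2$. Summation gives

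$$\sum_kr_k\le2r_0+2\sum_k\|s_k\|\le7\Lambda_dR.$$

Finally, $M_k\le\max\{M_0,\zeta L_2\}$ and $\|g_k\|=M_kr_k^2$, which gives the stated rate. If the method does not stop, the iterates converge by (5.5) and $g_k\to0$. Their limit is therefore a minimizer. ∎
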